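\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\Af}{\mathsf{A}_{\mathrm{flip}}}
\newcommand{\Au}{\mathsf{A}_{\mathrm{full}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{What Is a Failed Update Worth?\\
Sharp Comparisons of Observation Models for Glauber Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
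\maketitle

\begin{abstract}
When the Glauber dynamics resamples a spin, the spin often keeps its value. Most algorithms for learning from dynamics are told about these failed updates. Gaitonde, Moitra, and Mossel recently showed that bounded-degree Ising models can be learned without them. We ask what failed updates are worth for an \emph{arbitrary} statistical task: how much longer must one watch the flips of a stationary trajectory to do everything that could be done with the full record?

For two hypotheses the answer is a factor of two. For any two distributions on the hypercube, the flips carry at least half of the Bhattacharyya distance, however rare they are. For the class of $n$-site Ising models the answer is $n^{2\pm o(1)}$. Failed updates can be forged from a trajectory that is $O(n^2\log n)$ times longer, and some testing problems take time $n^{\varepsilon}$ with them but $n^{2-\varepsilon}$ without. For bounded degree and width we give an efficient reduction with constant overhead, and the optimal constant is two once the observation time exceeds the relaxation time by a logarithmic factor. For general distributions, even those with bounded density, one unit of time with failed updates can be worth $\exp(\Omega(\sqrt n))$ units without them.
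\end{abstract}

\section{Introduction}

An Ising model is a distribution on $\{-1,1\}^n$ of the form
\[
\pi(x)\propto\exp\Big(\tfrac12x^TAx+h^Tx\Big).
\]
In its Glauber dynamics, each site is updated at unit rate by drawing a new value from its conditional law under $\pi$. An update either changes the spin, which we call a \emph{flip}, or leaves it alone, which we call a \emph{failed update}. This gives two ways of observing the process. The \emph{flip record} is the trajectory itself. The \emph{full record} also lists the site and time of each failed update.

Bresler, Gamarnik, and Shah~\cite{BGS18} gave an efficient algorithm for learning the interaction graph from the full record. They noted that the flip record could be much harder to use, since flips may make up only a small fraction of the updates. Gaitonde, Moitra, and Mossel~\cite{GMM25b} recently overcame this difficulty for models of bounded degree and width. Using new statistics built from short cycles of flips, they recover the graph and the parameters from $O(\log n)$ time of observation.

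Their work treats two tasks for one class of models, and it replaces the earlier algorithms with new ones. It does not compare the information in the two records. We study that comparison directly:
\begin{quote}
\emph{Can an observer who sees only flips always catch up with one who sees every update, simply by watching for longer? If so, how much longer?}
\end{quote}
An upper bound on this overhead transfers every algorithm from one observation model to the other. A lower bound identifies information that is present only in the failed updates.

\subsection{Main Results}

Unless we say otherwise, the dynamics starts from $\pi$. Our first result shows that the scarcity of flips is not in itself an obstacle.

\begin{theorem}[Theorem~\ref{thm:two}, informal]\label{thm:i1}
For any two distributions of full support on $\{-1,1\}^n$ and any observation time, the Bhattacharyya distance between the flip records is at least half of that between the full records. The constant is optimal.
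\end{theorem}

No assumption is made on degree, width, order of interaction, or mixing. One might expect a constant overhead for every task to follow. This is false even for Ising models, where we determine the correct exponent. Our upper bounds are proved by \emph{forging}: a randomized map that does not know $\pi$ turns a flip record into a shorter full record with nearly the right law.

\begin{theorem}[Corollary~\ref{cor:mrf} and Theorem~\ref{thm:sep}, informal]\label{thm:i2}
Consider $n$-site Ising models with polynomially bounded parameters.
\begin{enumerate}
\item For $T\le\mathsf{poly}(n)$, a full record of length $T$ can be forged from a flip record of length $O(n^2\log n)\cdot T$.
\item For each $\varepsilon>0$, there is a testing problem that is solved by a full record of length $n^\varepsilon$, but for which a flip record of length $n^{2-\varepsilon}$ gives vanishing advantage.
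\end{enumerate}
Both statements hold for Markov random fields of any fixed order $k$, with the exponent $2$ replaced by $k$.
\end{theorem}

For the class studied in~\cite{GMM25b}, the overhead is bounded and the reduction is efficient.

\begin{theorem}[Theorem~\ref{thm:local}, informal]\label{thm:i3}
For nondegenerate Ising models of bounded degree and width, a full record of length $T$ can be forged in polynomial time from a flip record of length $O(T+\log n)$, from any initial configuration. For a stationary start and $T\ge Ct_{\mathrm{rel}}\log n$, length $(2+\varepsilon)T$ suffices and length $(2-\varepsilon)T$ does not.
\end{theorem}

Here the entire record of $n$ sites is forged to small total variation error, although $T$ may be logarithmic in $n$. Our last result shows that bounded rates and rapid mixing cannot take the place of locality.

\begin{theorem}[Theorem~\ref{thm:exp}, informal]\label{thm:i4}
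Among distributions that are pointwise within a constant factor of uniform, there is a testing problem that is solved by a full record of length $1$ and requires a flip record of length $\exp(\Omega(\sqrt n))$.
\end{theorem}

The forger of Theorem~\ref{thm:i2} and the test of Theorem~\ref{thm:i4} are not computationally efficient. The hard Ising models have large degree and width, and we do not determine the overhead for bounded width and unbounded degree.

\subsection{Other Related Work}

\noindent\textbf{Learning from Glauber Dynamics.} The algorithms of~\cite{BGS18,DLVM21,GM24,GMM25a} use the full record, and so does the recent treatment of Glauber covariates in~\cite{VSGR26}. For Gaussian models~\cite{SWMM26,TD26} the question does not arise, since updates almost surely change the state. The closest precursor of Theorem~\ref{thm:i1} is by Zeng, Alava, Aurell, Hertz, and Roudi~\cite{ZAAHR13}. They derive maximum likelihood rules for both records and compare them for weakly coupled kinetic Ising models, where hiding the update times roughly doubles the squared error. We know of no earlier uniform comparison of the two records, and of no separation between them.

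\medskip
\noindent\textbf{Comparison of Experiments.} The best error of a forger is a deficiency in the sense of Le Cam~\cite{LC64}. The formula for the affinity of two Markov chains in terms of the geometric mean of their kernels is due to Kazakos~\cite{Kaz78}; see also~\cite{DDG18}. Our analysis of maximum likelihood follows the square-root argument of Barron and Cover~\cite{BC91}. Producing samples without learning their law is the theme of Bernoulli factories~\cite{KO94} and sample amplification~\cite{AGSV20}. Reductions built from nearly positive signed kernels appear in work of Lou, Bresler, and Pananjady~\cite{LBP24}.

\medskip
\noindent\textbf{Hiding Information.} Our Ising construction hides a bit in a parity, so that it is exposed only by a multiple collision, as in moment-matching lower bounds for property testing~\cite{RRSS09}. The exponential separation adapts the coset coding used for wiretap channels~\cite{OW84}.

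\section{Technical Overview}

\subsection{Upper Bounds}

Write $c_i(x)$ for the probability that an update of site $i$ at $x$ is a flip, and $x^{\oplus i}$ for the resulting configuration. Our upper bounds rest on the identity
\begin{equation}\label{eq:dual}
1-c_i(x)=c_i(x^{\oplus i}).
\end{equation}
Thus a failed update at one end of a hypercube edge measures the same number as a flip from the other end. The two ends can have very different probabilities, so information rates cannot be compared state by state. We compare them as quadratic forms, which reduces to a $2\times2$ determinant on each edge. The resulting inequality has an exponential form that survives a union bound. It shows that any model that explains the observed flips also predicts the unobserved failures along the same path.

For bounded degree we use~\eqref{eq:dual} literally. We cut the trajectory up according to the local configuration around each site, and reuse flips in one direction as failed updates in the other. This wastes time when a spin is biased. To reach the constant two, we convert the surplus Poisson counts into Bernoulli samples with exponentially small error.

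\subsection{Lower Bounds}

A flip ends the visit to a configuration, while a failed update does not. The full record can therefore contain several measurements of one configuration from a single visit. Our Ising models store about $n^2$ short strings in their couplings, all with the same parity. A visit lets the full record read a whole string with constant probability. The flip record typically reads one bit, after which the dynamics moves on to another string.

In the exponential separation, the flips read a hidden function along a random walk, and the failed updates also read it next to the walk. The function is masked by a key that the walk itself refreshes. Fresh key bits arrive faster than the flip record reads values, but more slowly than the full record does. Watching for longer does not change these rates.

\section{Preliminaries}

\noindent\textbf{Notation.} Distributions on $\{-1,1\}^n$ have full support unless stated otherwise. The letters $c,C$ denote positive constants that may change between occurrences and depend only on the parameters declared fixed.

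\subsection{Models and Records}

A Markov random field has order $k$ if $\log\pi$ is a multilinear polynomial of degree at most $k$. Its parameters are the nonconstant coefficients. Let $\cI(d,\lambda,\alpha)$ be the class of Ising models in which each site $i$ has at most $d$ neighbors, $\sum_j|A_{ij}|+|h_i|\le\lambda$, and nonzero couplings have absolute value at least $\alpha$.

In the Glauber dynamics, each site updates at the points of an independent unit-rate Poisson process, and
\[
c_i(x)=\frac{\pi(x^{\oplus i})}{\pi(x)+\pi(x^{\oplus i})}.
\]
The relaxation time $t_{\mathrm{rel}}$ is the inverse of the spectral gap. Let $P_\pi^T$ and $Q_\pi^T$ be the laws of the flip record and the full record on $[0,T]$ when $X^0\sim\pi$. The flip record has density
\begin{equation}\label{eq:density}
p_\pi=\pi(X^0)\prod_{\text{flips }(t,i)}c_i(X^{t-})\cdot\exp\Big(-\int_0^T\sum_ic_i(X^t)\dd t\Big).
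\end{equation}
Given the flip record, the failed updates are independent Poisson processes with intensities $1-c_i(X^t)$.

\begin{definition}
An \textbf{$(S,T,\delta)$-forger} for a family $\cC$ is a randomized map that, for every $\pi\in\cC$, sends $P^S_\pi$ to within total variation distance $\delta$ of $Q^T_\pi$.
\end{definition}

Composing a forger with any algorithm for full records changes its success probability by at most $\delta$.

\subsection{Tools}

The affinity of two laws is $\Aff(P,P')=\int\sqrt{\mathrm dP\,\mathrm dP'}$, and their Bhattacharyya distance is $-\log\Aff$. Randomized maps cannot decrease affinity, and total variation distance is at most $\sqrt{1-\Aff^2}$. Poisson processes with intensities $f,f'$ have affinity $\exp(-\frac12\int(\sqrt f-\sqrt{f'})^2)$. We use the next two results only in Section~\ref{sec:local}.

\begin{theorem}[\cite{GMM25b}]\label{thm:gmm}
Fix $d,\lambda,\alpha$. For $\pi\in\cI(d,\lambda,\alpha)$ and any initial configuration, a polynomial-time algorithm recovers the interaction graph with probability $1-\delta$ from a flip record of length $C\log(n/\delta)$.
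\end{theorem}

\begin{theorem}[\cite{Lez01}]\label{thm:lez}
For a stationary reversible chain and $f$ with values in $[0,1]$,
\[
\Pr\Big(\Big|\frac1T\int_0^Tf(X^t)\dd t-\E_\pi f\Big|\ge u\Big)\le2\exp(-cu^2T/t_{\mathrm{rel}}),
\]
where $c>0$ is an absolute constant.
\end{theorem}

\section{Flips Carry Half of the Information}

In this section we prove the inequality behind our general upper bounds. Fix $\pi,\pi'$ with flip probabilities $c_i,c_i'$. Set
\[
\psi(x)=(\pi(x)\pi'(x))^{1/4},\qquad
W_{\pi,\pi'}(x)=\frac12\sum_i\Big(\sqrt{1-c_i(x)}-\sqrt{1-c_i'(x)}\Big)^2.
\]
Then $\|\psi\|_2^2=\Aff(\pi,\pi')\le1$. We write $W=W_{\pi,\pi'}$ and also regard it as a diagonal matrix.

For a hypercube edge $\{x,y\}$ with $y=x^{\oplus i}$, put $p=c_i(x)$, $p'=c_i'(x)$, and
\[
a=\sqrt{pp'},\qquad b=\sqrt{(1-p)(1-p')},\qquad s=\frac{p+p'}2.
\]
Let $H$ be the sum over all edges of the matrices
\[
\begin{pmatrix}s&-\sqrt{ab}\\-\sqrt{ab}&1-s\end{pmatrix},
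\]
placed in rows and columns $x,y$. By~\eqref{eq:dual}, this does not depend on which end is called $x$.

\begin{proposition}\label{prop:key}
For all real $\theta$ and all $T\ge0$,
\begin{equation}\label{eq:fk}
\E_\pi\Big[\sqrt{p_{\pi'}/p_\pi}\;e^{\theta\int_0^TW(X^t)\dd t}\Big]=\langle\psi,e^{-T(H-\theta W)}\psi\rangle.
\end{equation}
Moreover, $H-W$ is positive semidefinite. In particular,
\begin{equation}\label{eq:key}
\E_\pi\Big[\sqrt{p_{\pi'}/p_\pi}\;e^{\int_0^TW(X^t)\dd t}\Big]\le1.
\end{equation}
\end{proposition}

\begin{proof}
Let $J$ have entries $J(x,x^{\oplus i})=\sqrt{c_i(x)c_i'(x)}$ and $J(x,x)=-\frac12\sum_i(c_i(x)+c'_i(x))$, and zeros elsewhere. Integrating the geometric mean of the densities~\eqref{eq:density} over paths shows that the left side of~\eqref{eq:fk} is
\[
\sum_x\psi(x)^2\big(e^{T(J+\theta W)}\mathbf 1\big)(x).
\]
On each edge we have $\psi(x)^2/\psi(y)^2=b/a$, so $\psi(x)J(x,y)/\psi(y)=\sqrt{ab}$. Conjugating by the diagonal matrix of $\psi$ therefore turns $J$ into $-H$. This proves~\eqref{eq:fk}.

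The edge $\{x,y\}$ contributes $1-s-b$ to $W(x)$ and, by~\eqref{eq:dual}, contributes $s-a$ to $W(y)$. Since $2s-1=a^2-b^2$, its contribution to $H-W$ is
\[
\begin{pmatrix}b+(a^2-b^2)&-\sqrt{ab}\\-\sqrt{ab}&a-(a^2-b^2)\end{pmatrix}.
\]
This matrix has trace $a+b$ and determinant $(a-b)^2(a+b)(1-a-b)$. Cauchy--Schwarz gives $a+b\le1$, so both are nonnegative. Summing over edges gives $H-W\succeq0$, and~\eqref{eq:key} is the case $\theta=1$ of~\eqref{eq:fk}.
\end{proof}

Write $\Af(T)=\Aff(P^T_\pi,P^T_{\pi'})$ and $\Au(T)=\Aff(Q^T_\pi,Q^T_{\pi'})$. The factor of two can be paid either in distance or in time.

\begin{theorem}\label{thm:two}
For all $\pi,\pi'$ and $T\ge0$,
\[
\Af(T)^2\le\Au(T)\le\Af(T).
\]
If $\tau$ is exponentially distributed, then also $\E\,\Af(2\tau)\le\E\,\Au(\tau)$. In neither statement can $2$ be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Given the flip record, the two laws of the failed updates have affinity $\exp(-\int_0^TW(X^t)\dd t)$. Hence $\Af(T)$ and $\Au(T)$ are the cases $\theta=0$ and $\theta=-1$ of~\eqref{eq:fk}. The upper bound on $\Au(T)$ holds because $W\ge0$. The lower bound follows from Cauchy--Schwarz and~\eqref{eq:key}.

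If $\tau$ has mean $T$, then
\[
\E\,\Af(2\tau)=\langle\psi,(I+2TH)^{-1}\psi\rangle\le\langle\psi,(I+T(H+W))^{-1}\psi\rangle=\E\,\Au(\tau),
\]
because $0\preceq H+W\preceq2H$ and inversion reverses the order of positive definite matrices.

For sharpness, take one spin with external fields $h$ and $-h$, where $h\ne0$. Then $s=1/2$, $a=b<1/2$, and $\psi$ is constant. Therefore
\begin{equation}\label{eq:sharp}
\Af(T)=2a\,e^{-(1-2a)T/2},\qquad\Au(T)=2a\,e^{-(1-2a)T}.\qedhere
\end{equation}
\end{proof}

\section{Forging the Failed Updates}

We now construct forgers. Section~\ref{sec:general} treats arbitrary families, and Section~\ref{sec:local} uses locality to remove the dependence on the size of the family.

\subsection{Arbitrary Families}\label{sec:general}

\begin{theorem}\label{thm:general}
For every $T>0$ and positive integer $R$, every family of $M$ distributions has an $(RT,T,\sqrt{2\log(M)/R})$-forger.
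\end{theorem}

\begin{proof}
The forger finds a member $\widehat\pi$ that maximizes the likelihood~\eqref{eq:density} of the flip record on $[0,RT]$. It divides this interval into $R$ windows of length $T$ and picks one, $I$, uniformly. It outputs the true trajectory on $I$, together with failed updates drawn with the intensities that $\widehat\pi$ prescribes.

Let $\pi$ be the true distribution. Since $p_{\widehat\pi}\ge p_\pi$,
\[
\exp\Big(\int_0^{RT}W_{\pi,\widehat\pi}(X^t)\dd t\Big)\le\sum_{\pi'}\sqrt{p_{\pi'}/p_\pi}\,\exp\Big(\int_0^{RT}W_{\pi,\pi'}(X^t)\dd t\Big).
\]
By~\eqref{eq:key}, the right side has expectation at most $M$. Jensen's inequality shows that $Z=\int_IW_{\pi,\widehat\pi}(X^t)\dd t$ has $\E Z\le\log(M)/R$.

Given the flip record and $I$, the true and forged failed updates on $I$ have affinity $e^{-Z}$, and hence total variation distance at most $\sqrt{2Z}$. By stationarity, the true full record on $I$ has law $Q^T_\pi$. The error is thus at most $\E\sqrt{2Z}\le\sqrt{2\log(M)/R}$.
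\end{proof}

\begin{corollary}\label{cor:mrf}
Fix $k$ and $C_0$, and let $T,1/\delta\le n^{C_0}$. The order-$k$ Markov random fields with parameters bounded by $n^{C_0}$ have an $(RT,T,\delta)$-forger with $R=O(\delta^{-2}n^k\log n)$.
\end{corollary}

\begin{proof}
There are at most $n^k$ parameters. Rounding them to multiples of $\xi$ changes $\pi$ by at most $2n^k\xi$ in total variation, and each flip probability by at most $n^k\xi$. By coupling updates, the full record on $[0,RT]$ changes by at most $(2+nRT)n^k\xi$. This is below $\delta/4$ for a suitable inverse polynomial $\xi$. The rounded family has $\log M=O(n^k\log n)$. Apply Theorem~\ref{thm:general} to it with error $\delta/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} has a version for a fixed start $x$. With likelihoods conditioned on $X^0=x$, the left side of~\eqref{eq:key} becomes $(e^{-T(H-W)}\psi)(x)/\psi(x)\le1/\psi(x)$. The same proof then forges the full record of a random window, with $\log M$ replaced by $\log M+\frac12\max_\pi\log(1/\pi(x))$. This transfers any algorithm that works from every initial configuration. For Ising models of width $\lambda$, the extra term is $O((1+\lambda)n)$.
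\end{remark}

\subsection{Bounded Degree}\label{sec:local}

The sharp constant requires the following conversion, which we prove in Appendix~\ref{sec:aux}.

\begin{lemma}\label{lem:convert}
Fix $\kappa\in(0,1/2)$ and $\eta\in(0,1/40]$. For large $t$, let $m=\lfloor(1/2-2\eta)t\rfloor$. There is a randomized map, computable in time $\mathsf{poly}(t)$, that sends $\mathrm{Poisson}(pt)$ to within total variation distance $e^{-ct}$ of $\mathrm{Bernoulli}(p)^{\otimes m}$ for every $p\in[\kappa,(1+\eta)/2]$.
\end{lemma}

\begin{theorem}\label{thm:local}
Fix $d,\lambda,\alpha$ and $\varepsilon\in(0,1]$. There is a constant $C$ such that the following hold for $\delta<1/2$ and $t_*\ge1$.
\begin{enumerate}
\item For every $T$, the class $\cI(d,\lambda,\alpha)$ has a polynomial-time $(C(T+\log(n/\delta)),T,\delta)$-forger. It also works from any fixed initial configuration.
\item If $T\ge Ct_*\log(n/\delta)$, the subclass with $t_{\mathrm{rel}}\le t_*$ has a polynomial-time $((2+\varepsilon)T,T,\delta)$-forger.
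\item If $T\ge C$ and $\delta\le1/C$, this subclass has no $((2-\varepsilon)T,T,\delta)$-forger.
\end{enumerate}
\end{theorem}

\begin{proof}
All flip probabilities lie in $[\kappa,1-\kappa]$ with $\kappa=e^{-2\lambda}/2$. Both forgers use an initial segment of the record, the \emph{pilot}, to recover the graph by Theorem~\ref{thm:gmm}.

A \emph{local state} $(i,y,s)$ specifies a value $s$ for site $i$ and values $y$ for its neighbors. Let $L_{i,y,s}(t)$ be the time spent in it between the end of the pilot and time $t$. We use the random time change representation of a Markov chain~\cite[Chapter 6]{EK86}. It provides Poisson processes $N_{i,y,s}$ of rates $\pi(X_i=-s\mid y)$, independent of each other and of the pilot, such that $N_{i,y,s}(L_{i,y,s}(t))$ counts the flips of $i$ out of this local state. We call these processes \emph{streams}. A flip record ending at time $S$ reveals $N_{i,y,s}$ on $[0,L_{i,y,s}(S)]$.

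\medskip\noindent\emph{Part 1.} Start a new trajectory at $X^0$. At each point $t\le T$ of $N_{i,y,s}$, update site $i$ to $-s$ if its neighbors in the new trajectory currently equal $y$. Each site is then updated at total rate one with the correct conditional law. This produces an exact full record, provided that the graph is correct and $L_{i,y,s}(S)\ge T$ for all local states.

Consider an interval of length two. Given the past, with probability at least $(\kappa e^{-2})^{d+1}$, site $i$ and its neighbors each update exactly once in the first half, to the values $(y,s)$, and do not update in the second half. A Chernoff bound and a union bound over at most $2^{d+1}n$ local states show that $S=C(T+\log(n/\delta))$ suffices.

\medskip\noindent\emph{Part 2.} Put $\eta=\varepsilon/40$, give the pilot length $\eta T$, and let $S'=(2+\varepsilon-\eta)T$ be the remaining time. Each local state has stationary probability $\mu_{i,y,s}\ge\kappa^{d+1}$. Let $\widehat\mu_{i,y,s}$ be the fraction of the pilot spent in it, and set
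\[
\ell_{i,y,s}=(1-2\eta)\widehat\mu_{i,y,s}S'.
\]
By Theorem~\ref{thm:lez}, except with probability $Cne^{-cT/t_*}$, all $\widehat\mu$ are within a factor $1\pm\eta$ of $\mu$, and
\[
(1-3\eta)\mu_{i,y,s}S'\le\ell_{i,y,s}\le L_{i,y,s}((2+\varepsilon)T).
\]
We may therefore analyze an ideal forger that is handed each stream up to time $\ell_{i,y,s}$. These times depend only on the pilot. Condition on a pilot with the correct graph and accurate estimates.

Fix $(i,y)$ and choose $s$ so that $\ell_1=\ell_{i,y,s}\ge\ell_2=\ell_{i,y,-s}$. Then $p=\pi(X_i=-s\mid y)$ lies in $[\kappa,(1+\eta)/2]$, and the two streams have rates $p$ and $1-p$. We extract a stack of $\mathrm{Bernoulli}(p)$ coins in two steps.
\begin{itemize}
\item Merge the streams, and record which stream supplies each of the first $\lfloor(1-\eta)\ell_2\rfloor$ points. These points occur before time $\ell_2$ except with probability $e^{-cT}$.
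\item If $t=\ell_1-\ell_2$ is at least $\eta(\ell_1+\ell_2)$, apply Lemma~\ref{lem:convert} to the number of points of the first stream in $(\ell_2,\ell_1]$.
\end{itemize}
The two steps use disjoint parts of the streams. Up to total variation error $Cne^{-cT}$, all the stacks thus consist of independent coins with the correct biases. The stack for $(i,y)$ has size at least
\[
(\tfrac12-3\eta)(\ell_1+\ell_2)\ge(\tfrac12-3\eta)(1-3\eta)(2+\varepsilon-\eta)\,\pi(y)T\ge(1+\eta)\,\pi(y)T.
\]

Now run the dynamics from $X^0$ with fresh clocks, deciding each update of $i$ in context $y$ by the next coin in its stack. If the stacks were extended indefinitely by independent coins, the output would have law $Q_\pi^T$. By Theorem~\ref{thm:lez} and a Poisson tail bound, such a run takes at most $(1+\eta)\pi(y)T$ coins from each stack, except with probability $Cne^{-cT/t_*}$. The errors sum to at most $\delta$.

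\medskip\noindent\emph{Part 3.} Take two models without edges that differ only in the field $\pm h$ of one site. Both have $t_{\mathrm{rel}}=1$. For large $T$ we can choose $h$ so that $(1-2a)T=1$ in~\eqref{eq:sharp}. A forger would give $\Af((2-\varepsilon)T)\le\Au(T)+O(\sqrt\delta)$. This reads $2ae^{-1+\varepsilon/2}\le2ae^{-1}+O(\sqrt\delta)$, which is false for small $\delta$.
\end{proof}

\section{A Polynomial Separation for Ising Models}

In this section we show that the exponent in Corollary~\ref{cor:mrf} is optimal. Ising models are the case $k=2$.

\begin{theorem}\label{thm:sep}
Fix $k\ge2$ and $\varepsilon\in(0,1)$. For large $n$ there are families $\cC_+,\cC_-$ of order-$k$ Markov random fields, with parameters bounded by $n^{k+1}$, such that:
\begin{enumerate}
\item A polynomial-time test identifies the family from a full record of length $n^\varepsilon$ with probability $1-o(1)$, uniformly over both families.
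\item For $S=n^{k-\varepsilon}$, the averages of $P_\pi^S$ over the two families have total variation distance $o(1)$.
\end{enumerate}
\end{theorem}

\subsection{The Construction}

Set
\[
K=\lceil2k/\varepsilon\rceil+2,\qquad B=\lfloor n/(2k+2K)\rfloor,\qquad D=B^{\varepsilon/2}.
\]
Constants in this section depend on $k$ and $\varepsilon$. We use three kinds of sites and leave any others as independent uniform spins:
\begin{itemize}
\item \emph{selectors} $(j,u,s)$, with $j\in[k-1]$, $u\in[B]$, and $s\in\{\pm1\}$;
\item \emph{gates} $a\in[B]$;
\item \emph{probes} $(a,g,r)$, with $a\in[B]$, $g\in[K]$, and $r\in\{\pm1\}$.
\end{itemize}
They form $k+1$ \emph{groups}: the selectors for each $j$, the gates, and the probes. Call a site \emph{occupied} if its spin is $+1$. Given signs $\theta(\mathbf u,a,g)$ indexed by $\mathbf u\in[B]^{k-1}$, $a\in[B]$, and $g\in[K]$, impose the following constraints.
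\begin{enumerate}
\item[(R1)] No two sites of one group are occupied.
\item[(R2)] If probe $(a,g,r)$ is occupied, then so is gate $a$.
\item[(R3)] If the selectors $(j,u_j,s_j)$, $j\in[k-1]$, and the probe $(a,g,r)$ are all occupied, then $s_1\cdots s_{k-1}r=\theta(\mathbf u,a,g)$.
\end{enumerate}
With $\Lambda=10k\log n$, define
\[
\pi_\theta(x)\propto D^{\#\text{occupied probes}}\;e^{-\Lambda\cdot\#\text{violated constraints}}.
\]
There are $O(n^k)$ constraints, each on at most $k$ sites. So $\pi_\theta$ has order $k$ and parameters bounded by $n^{k+1}$. Let $\cC_\pm$ consist of the $\pi_\theta$ for which $\prod_g\theta(\mathbf u,a,g)=\pm1$ at every \emph{cell} $(\mathbf u,a)$.

Call a configuration \emph{legal} if it violates no constraint. An illegal configuration with $j$ occupied sites violates at least $\max(1,j-k-1)$ constraints, and the empty configuration has weight one. Hence
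\[
\pi_\theta(\text{illegal})\le\sum_j(nD)^je^{-\Lambda\max(1,j-k-1)}=o(1).
\]
An update leads from a legal to an illegal configuration with probability at most $De^{-\Lambda}$. Up to total variation error $o(1)$ on $[0,n^k]$, we may therefore set $\Lambda=\infty$, and we do so. Illegal flips now have rate zero. Legal flips of selectors and gates have rate $1/2$. Legal additions and removals of probes have rates $D/(1+D)$ and $1/(1+D)$.

Call a legal configuration \emph{ready} if the probe group is the only empty group.

\begin{lemma}\label{lem:hit}
From any legal configuration, the expected time to reach a ready configuration is $O(D)$. So is the expected time until the gate group is empty.
\end{lemma}

\begin{proof}
With probability $\Omega(1)$, the probe group is empty at some time in $[0,D]$. While it is empty, a probe is added at total rate at most $2K$, each occupied site is removed at rate $1/2$, and each other empty group is filled at rate at least $1/2$. Either target is then reached within one more unit of time with probability $\Omega(1)$. Iterate using the Markov property.
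\end{proof}

\subsection{Reading a Cell from Failed Updates}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, part 1]
In a ready configuration with selectors $(j,u_j,s_j)$ and gate $a$, call the $k$ occupied sites and the $2K$ probes $(a,\cdot,\cdot)$ \emph{active}. No other site of the construction can flip. A \emph{trial} watches the subsequent updates of active sites. It succeeds if, for each $g=1,\dots,K$, the $g$th of them is a failed update of a probe $(a,g,r_g)$. It is abandoned as soon as this pattern is broken. The test runs trials one after another whenever the configuration is ready. At the first success it outputs
\[
\prod_{g=1}^K(-s_1\cdots s_{k-1}r_g).
\]

For each $g$, exactly one of the two probes $(a,g,\pm1)$ is forbidden by (R3). Its update always fails, while the update of the other fails with probability $1/(1+D)$. A trial thus succeeds with probability at least $(2K+k)^{-K}$. Given success, all $K$ observed probes are the forbidden ones with probability at least $1-K/D$, and then the output is $\prod_g\theta(\mathbf u,a,g)$.

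By Lemma~\ref{lem:hit}, the first success takes expected time $O(D)$. It therefore occurs before time $D^2\le n^\varepsilon$ with probability $1-O(1/D)$.
\end{proof}

\subsection{Indistinguishability from Flips}

The \emph{shadow} of a legal configuration is obtained by erasing the signs $s$ and $r$ from the names of its occupied sites. Let $F(\mathbf u,a,g)$ be the shadow with selectors $\mathbf u$, gate $a$, and probe $(a,g)$. A path \emph{exposes} the cell $(\mathbf u,a)$ if its shadow visits $F(\mathbf u,a,g)$ for all $g\in[K]$.

\begin{lemma}\label{lem:shadow}
The shadow process $Y^t$ is a Markov chain whose law does not depend on $\theta$. The averages of the density~\eqref{eq:density} over $\cC_+$ and over $\cC_-$ agree on every path that exposes no cell.
\end{lemma}

\begin{proof}
The additions to which (R3) applies come in pairs that differ only in sign, and exactly one of each pair is legal. So the total rate from a legal configuration to any given shadow depends only on the two shadows. Likewise, (R3) permits exactly half of the sign choices over each $F(\mathbf u,a,g)$. Hence neither the partition function nor the initial law of $Y$ depends on $\theta$.

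It follows that~\eqref{eq:density} is a factor independent of $\theta$ times the indicator that the path obeys (R3). This indicator involves $\theta(\mathbf u,a,g)$ only if $Y$ visits $F(\mathbf u,a,g)$. In a uniform member of either family, distinct cells are independent, and any $K-1$ signs of one cell are uniform.
\end{proof}

\begin{lemma}\label{lem:return}
Let $S=B^k/D$ and $g\ne g'$. Started from $F(\mathbf u,a,g)$, the chain $Y$ visits $F'=F(\mathbf u,a,g')$ before time $S$ with probability $O(1/D)$.
\end{lemma}

\begin{proof}
Let $\tau_0$ be the first time that the probe group is empty. Define $\tau_1,\dots,\tau_{k-1}$ in the same way for the selector groups, and $\tau_k$ for the gates. Condition on the process that records which groups are occupied. By symmetry, the labels in $[B]$ chosen whenever a selector or gate group is refilled are then independent and uniform. Since $Y^t=F'$ requires $\tau_0\le t$,
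\[
\Pr(Y^t=F')\le\Pr(\tau_0\le t<\tau_1)+\frac1B\Pr\Big(\max_{1\le j\le k}\tau_j>t\Big)+\frac1{B^k}.
\]
The times $\tau_0$ and $\tau_1$ are independent exponentials of rates $1/(1+D)$ and $1/2$, so the first term is at most $(t/D)e^{-t/2}$. By Lemma~\ref{lem:hit}, $\E\max_j\tau_j=O(D)$. The expected time spent at $F'$ during $[0,S+1]$ is therefore
\[
O\Big(\frac1D+\frac DB+\frac S{B^k}\Big)=O(1/D).
\]
The rate of leaving $F'$ is at most $k$. A visit before time $S$ thus contributes $\Omega(1)$ to this occupation time in expectation, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, part 2]
To expose a cell, $Y$ must visit its $K$ shadows in some order. By Lemma~\ref{lem:return} and the strong Markov property, some cell is exposed before time $B^k/D$ with probability at most
\[
B^k\cdot K!\cdot(C/D)^{K-1}=O(B^{-\varepsilon/2}).
\]
By Lemma~\ref{lem:shadow}, this bounds the total variation distance. Finally, $B^k/D\ge n^{k-\varepsilon}$ for large $n$.
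\end{proof}

\section{An Exponential Separation Near the Uniform Distribution}

The previous construction uses flip probabilities close to zero and one. In this section all flip probabilities are bounded away from both.

\begin{theorem}\label{thm:exp}
There is an absolute constant $c>0$ such that for large $n$ there are families $\cC_0,\cC_1$ of distributions satisfying $e^{-12}\le2^n\pi(x)\le e^{12}$ for all $x$, with the following properties.
\begin{enumerate}
\item A test identifies the family from a full record of length $1$ with probability $1-o(1)$, uniformly over both families.
\item For $S=e^{c\sqrt n}$, there are mixtures of $P^S_\pi$ over the two families at total variation distance $o(1)$.
\end{enumerate}
\end{theorem}

\subsection{The Construction}

By adding independent uniform spins, we may assume that $n=2N$ and $N=5m^2/3$ for an integer $m$. Arrange the sites in pairs $(i,1),(i,2)$ with $i\in[N]$, and define
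\[
y(x)=(x_{i,1}x_{i,2})_{i\in[N]},\qquad\chi(x)=\prod_ix_{i,2}.
\]
Call $y\in\{-1,1\}^N$ \emph{odd} if $\prod_iy_i=-1$, and \emph{even} otherwise. For a function $G$ from the odd vertices to $\F_2$, let
\[
\pi_G(x)\propto\begin{cases}1&\text{if }y(x)\text{ is even},\\ \exp\big(6\chi(x)(-1)^{G(y(x))}\big)&\text{if }y(x)\text{ is odd}.\end{cases}
\]

\begin{lemma}\label{lem:walk}
The successive values $y^0,y^1,\dots$ of $y(X^t)$ form a simple random walk whose law does not depend on $G$. The density of a flip record depends on $G$ only at the odd vertices visited.

Each update of pair $i$ made over an even vertex $y$ yields a \emph{reading} of $G(y^{\oplus i})$. Given the past, $i$ is uniform, the update is a flip with probability $1/2$, and the reading is wrong with probability $\beta=1/(1+e^6)$. These three outcomes are independent.
\end{lemma}

\begin{proof}
The function $\chi$ is balanced on each fiber of $y$. So neither the partition function nor the law of $y^0$ depends on $G$.

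Over an odd vertex $y$, all sites have the same flip probability, which involves only $G(y)$. Over an even vertex $y$, flipping either site of pair $i$ leads to $y^{\oplus i}$, with opposite values of $\chi$. One site, the \emph{favored} one, has flip probability $1-\beta$, and the other has $\beta$. The pair thus flips at total rate one, whatever $G$ is. This proves the first two claims.

Given the configuration, knowing which site is favored is equivalent to knowing $G(y^{\oplus i})$. The reading declares the updated site to be favored exactly when it flips. A wrong reading with a flip and a wrong reading with a failure each have probability $\beta/2$, as claimed.
\end{proof}

Choose disjoint \emph{blocks} $I_1,\dots,I_m\subset[N]$ of size $m$. Their coordinates, a fraction $0.6$ of the total, are called \emph{keyed}. An \emph{address} is a pair $(j,z)$ with $z\in\{-1,1\}^{I_j}$, and the addresses of $y$ are the $m$ pairs $(j,y_{I_j})$. For each odd $y$, draw independent uniform bits $a_1(y),\dots,a_m(y),b(y)$. These bits are public and will be fixed at the end. For $\zeta\in\F_2$ and a table $U$ with one bit per address, set
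\[
G_{U,\zeta}(y)=\zeta\,b(y)+\sum_{j=1}^ma_j(y)\,U(j,y_{I_j})=:\zeta\,b(y)+\langle v(y),U\rangle.
\]
Let $\cC_\zeta$ consist of the distributions $\pi_{G_{U,\zeta}}$ over all $U$.

\subsection{Decoding from the Full Record}

\begin{lemma}\label{lem:decode}
There is a test for $\zeta$ from a full record of length $1$ whose worst-case error over $(U,\zeta)$ has expectation $o(1)$ over the public bits.
\end{lemma}

\begin{proof}
Consider the first $L=100m$ sojourns at even vertices. They end within $2L$ steps of the walk. The total flip rate is always at least $2\beta N$, so they end before time $1$ with probability $1-o(1)$, uniformly in $G$. Keep the readings that come from flips, and those that come from failed updates in unkeyed coordinates. Discard repeated readings of a vertex.

Each sojourn has one flip and a geometric number of failures with mean one. So there are $(1.4+o(1))L$ readings before discarding, with high probability. A reading can be a repeat only if its coordinate was used by an earlier step or reading. The expected number of these is $O(L^2/N)=O(1)$. Hence the number $R$ of remaining readings is at least $1.39L$ with high probability.

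Every vertex that is read has the same addresses as some vertex of the walk. Each keyed step introduces at most one address. With high probability, the number of addresses involved is therefore at most
\[
m+(1.2+o(1))L\le1.22L\le0.88R.
\]
So the vector of true values lies in $V+\zeta b$, where $V\subseteq\F_2^R$ is a known subspace of dimension at most $0.88R$, and $b$ is restricted to the vertices read.

This restriction of $b$ is uniform and independent of $V$. The binary entropy of $0.01$ is less than $0.09$. So $b$ lies within Hamming distance $0.01R$ of $V$ with probability at most $2^{(0.88+0.09-1)R}=o(1)$. Since $\beta<0.003$, fewer than $0.005R$ readings are wrong with high probability. The nearer of the two cosets then determines $\zeta$. By Lemma~\ref{lem:walk}, the joint law of the vertices read and of the errors does not depend on $G$, so the bound is uniform in $(U,\zeta)$.
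\end{proof}

\subsection{Secrecy of the Flip Record}

\begin{lemma}\label{lem:indep}
Let $L=\lfloor e^{c_0m}\rfloor$ for a small absolute constant $c_0>0$. With probability $1-o(1)$ over the walk and the public bits, the vectors $v(y)$ at the distinct odd vertices among $y^0,\dots,y^L$ are linearly independent.
\end{lemma}

\begin{proof}
Let $w=\lfloor m/1000\rfloor$. Epoch $e\ge0$ consists of the vertices $y^{2we},\dots,y^{2w(e+1)-1}$ and the $2w$ steps that leave them. It contains at most $w$ odd vertices. Let $\Gamma_e$ be the set of addresses that are shared by all vertices of epoch $e$ and first appear through a step of epoch $e-1$. For $e=0$, we keep only the first requirement. The sets $\Gamma_e$ are disjoint. We claim that with high probability
\begin{equation}\label{eq:fresh}
|\Gamma_e|\ge1.1w\quad\text{for every epoch that begins by step }L.
\end{equation}
For $e=0$ this holds because $m-2w\ge1.1w$.

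First we exclude distant repetitions. By Fourier expansion, a given block has the same value at two given times $\ell\ge N/100$ steps apart with probability
\[
2^{-m}\sum_{r=0}^m\binom mr\Big(1-\frac{2r}N\Big)^\ell\le\Big(\frac{1+e^{-1/50}}2\Big)^m.
\]
If $c_0$ is small, a union bound excludes all such repetitions up to step $L$.

Now fix $e\ge1$. Call a step \emph{new} if its coordinate is keyed and was not used in the preceding $\lfloor N/100\rfloor$ steps. Given the past, this has probability at least $0.59$. So at least $1.16w$ steps of epoch $e-1$ are new, except with probability $e^{-cm}$. The address produced by a new step differs from all recent addresses of its block in the coordinate just flipped. In the absence of distant repetitions, it has never appeared before.

Each of the $4w$ steps of epochs $e-1$ and $e$ falls in a block hit by an earlier one of these steps with conditional probability at most $4wm/N\le0.0024$. Except with probability $e^{-cm}$, this happens at most $0.02w$ times. Then at most $0.04w$ of the steps share a block with another. Every other new step of epoch $e-1$ produces an address in $\Gamma_e$. A union bound over epochs proves~\eqref{eq:fresh}.

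Fix a walk satisfying~\eqref{eq:fresh}, and assign each odd vertex to the epoch of its first visit. If a set $E$ of these vertices meets $r\ge1$ epochs, its vertices have at least $1.1wr$ distinct addresses. At these addresses, the coordinates of $\sum_{y\in E}v(y)$ are sums of disjoint nonempty sets of the bits $a_j(y)$. They are therefore independent and uniform. There are at most $(L2^w)^r$ such sets $E$. So a linear dependence exists with probability at most $\sum_{r\ge1}(L2^{-0.1w})^r=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By Markov's inequality, we can fix the public bits so that the failure probabilities in Lemmas~\ref{lem:decode} and~\ref{lem:indep} are both $o(1)$. This proves part 1.

For part 2, take $U$ uniform. Consider a flip record whose distinct odd vertices have linearly independent vectors $v(y)$. The values of $G_{U,\zeta}$ at these vertices are uniform for either $\zeta$. By Lemma~\ref{lem:walk}, the two mixture densities agree at this record. For small $c$, the number of updates before time $e^{c\sqrt n}$ is at most $e^{c_0m}$ with probability $1-o(1)$. Such records therefore have probability $1-o(1)$ under both mixtures.
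\end{proof}

\begin{thebibliography}{SWMM26}\small

\bibitem[AGSV20]{AGSV20} B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

\bibitem[BC91]{BC91} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inf. Theory}, 37, 1991.

\bibitem[BGS18]{BGS18} G. Bresler, D. Gamarnik, and D. Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inf. Theory}, 64, 2018.

\bibitem[DDG18]{DDG18} C. Daskalakis, N. Dikkala, and N. Gravin. Testing symmetric Markov chains from a single trajectory. In \emph{COLT}, 2018.

\bibitem[DLVM21]{DLVM21} A. Dutt, A. Lokhov, M. Vuffray, and S. Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. In \emph{ICML}, 2021.

\bibitem[EK86]{EK86} S. Ethier and T. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

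\bibitem[GM24]{GM24} J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. In \emph{STOC}, 2024.

\bibitem[GMM25a]{GMM25a} J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. In \emph{STOC}, 2025.

\bibitem[GMM25b]{GMM25b} J. Gaitonde, A. Moitra, and E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.

\bibitem[HL72]{HL72} O. Heilmann and E. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.}, 25, 1972.

\bibitem[Kaz78]{Kaz78} D. Kazakos. The Bhattacharyya distance and detection between Markov chains. \emph{IEEE Trans. Inf. Theory}, 24, 1978.

\bibitem[KO94]{KO94} M. Keane and G. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4, 1994.

\bibitem[LBP24]{LBP24} M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

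\bibitem[LC64]{LC64} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem[Lez01]{Lez01} P. Lezaud. Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Stat.}, 5, 2001.

\bibitem[OW84]{OW84} L. Ozarow and A. Wyner. Wire-tap channel II. \emph{AT\&T Bell Lab. Tech. J.}, 63, 1984.

\bibitem[RRSS09]{RRSS09} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39, 2009.

\bibitem[SWMM26]{SWMM26} E. Shen, T. Wu, M. Majid, and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.

\bibitem[TD26]{TD26} V. Tirukkonda and G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559, 2026.

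\bibitem[VSGR26]{VSGR26} S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

\bibitem[ZAA$^+$13]{ZAAHR13} H.-L. Zeng, M. Alava, E. Aurell, J. Hertz, and Y. Roudi. Maximum likelihood reconstruction for Ising models with asynchronous updates. \emph{Phys. Rev. Lett.}, 110, 2013.

\end{thebibliography}

\appendix

\section{Auxiliary Tools}\label{sec:aux}

We use the theorem of Heilmann and Lieb~\cite{HL72} in the following form. If a graph of maximum degree $\Delta$ has $M_j$ matchings of size $j$, then $\sum_jM_jz^j=\prod_l(1+\xi_lz)$ for real numbers $\xi_l\in(0,4\Delta]$.

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
It suffices to produce a $\mathrm{Binomial}(m,p)$ variable and then place that many ones uniformly among $m$ positions. Let $N\sim\mathrm{Poisson}(pt)$ and define
\[
G_N(z)=\sum_{j=0}^m\binom mjN(N-1)\cdots(N-j+1)\Big(\frac{z-1}t\Big)^j.
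\]
Then $\E G_N(z)=(1-p+pz)^m$. The coefficients of $G_N$ would give an exact conversion, but they may be negative. For a small constant $\rho>0$, we instead use the real numbers
\[
q_N(r)=\frac1{2\pi}\int_{-\rho}^{\rho}G_N(e^{\ii\theta})e^{-\ii r\theta}\dd\theta,\qquad0\le r\le m.
\]
Call $N$ \emph{typical} if $\kappa t/2\le N\le(1/2+\eta)t$. We show that $q_N$ has nearly the right mean, and that for typical $N$ it is nearly a probability vector.

\medskip\noindent\emph{Mean.} For $|\theta|\le\rho$ we have $|G_N(e^{\ii\theta})|\le(1+N\rho/t)^m\le e^{\rho N}$. Atypical $N$ has exponentially small probability, at a rate that does not depend on $\rho$. For small $\rho$, Cauchy--Schwarz gives $\E[e^{\rho N};N\text{ atypical}]\le e^{-ct}$. Also $|1-p+pe^{\ii\theta}|^m\le e^{-ct}$ for $\rho\le|\theta|\le\pi$. By Fourier inversion,
\begin{equation}\label{eq:mean}
\E[q_N(r);N\text{ typical}]=\binom mrp^r(1-p)^{m-r}+O(e^{-ct}).
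\end{equation}

\medskip\noindent\emph{Local estimates.} Fix a typical $N$. The Heilmann--Lieb theorem for the complete bipartite graph $K_{m,N}$ gives $G_N(z)=\prod_l(1+a_l(z-1))$, with at most $m$ factors and $0<a_l\le4$. Hence $\Phi(w)=\log G_N(e^w)$ is analytic for $|w|\le1/10$, where its second and third derivatives are $O(t)$. Differentiating the definition of $G_N$ gives
\[
\Phi(0)=0,\qquad\Phi'(0)=\frac{mN}t,\qquad\Phi''(0)=\frac{mN}t\Big(1-\frac{m+N-1}t\Big).
\]
Since $m+N\le(1-\eta)t$, we have $\Phi''(0)\ge ct$. By Taylor's theorem, we can choose $\rho$ so that for real $|x|,|\theta|\le\rho$,
\begin{equation}\label{eq:local}
ct\le\Phi'(x)\le m-ct,\qquad\Phi''(x)\ge ct,\qquad\operatorname{Re}\Phi(x+\ii\theta)\le\Phi(x)-ct\theta^2.
\end{equation}
Let $\gamma_x$ be the polygonal path through $-\ii\rho$, $x-\ii\rho$, $x+\ii\rho$, and $\ii\rho$. By Cauchy's theorem, for every $|x|\le\rho$,
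\[
q_N(r)=\frac1{2\pi\ii}\int_{\gamma_x}e^{\Phi(w)-rw}\dd w.
\]

\medskip\noindent\emph{Positivity.} Let $x$ minimize the convex function $f(x)=\Phi(x)-rx$ on $[-\rho,\rho]$. Then $f\le0$ between $0$ and $x$. By~\eqref{eq:local}, the horizontal parts of $\gamma_x$ contribute $O(e^{-ct})$. If $|x|=\rho$, strong convexity gives $f(x)\le-ct$, so the vertical part is also $O(e^{-ct})$. Otherwise $\Phi'(x)=r$, and the vertical part equals
\[
\frac{e^{f(x)}}{2\pi}\int_{-\rho}^\rho e^{-\Phi''(x)\theta^2/2+O(t|\theta|^3)}\dd\theta=(1+o(1))\frac{e^{f(x)}}{\sqrt{2\pi\Phi''(x)}}.
\]
Here~\eqref{eq:local} bounds the range $|\theta|>t^{-2/5}$, and the $o(1)$ is uniform in $N$ and $r$. This part is real by conjugate symmetry, so it is positive. In both cases $q_N(r)\ge-Ce^{-ct}$.

\medskip\noindent\emph{Total mass.} Summing the geometric series gives
\[
\sum_{r=0}^mq_N(r)=\frac1{2\pi\ii}\int_{\gamma_\rho}\frac{e^{\Phi(w)+w}}{e^w-1}\dd w-\frac1{2\pi\ii}\int_{\gamma_\rho}\frac{e^{\Phi(w)-mw}}{e^w-1}\dd w.
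\]
The denominator is bounded away from zero on $\gamma_{\pm\rho}$. The second term is $O(e^{-ct})$ by~\eqref{eq:local}. Moving the first contour to $\gamma_{-\rho}$ picks up the residue $1$ at the origin, and leaves an integral that is $O(e^{-ct})$ by~\eqref{eq:local}. The total mass is therefore $1+O(e^{-ct})$.

\medskip
For typical $N$, the map samples $r$ with probability proportional to $\max(q_N(r),0)$. For atypical $N$, it outputs zero. The last two steps show that, for typical $N$, the sampling distribution is within $O(me^{-ct})$ of $q_N$ in $\ell_1$. Together with~\eqref{eq:mean}, this proves the error bound after decreasing $c$. Each $q_N(r)$ is the integral of an explicit trigonometric polynomial, so it can be computed to accuracy $e^{-t}$ in time $\mathsf{poly}(t)$.
\end{proof}

\end{document}
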